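# A short proof of efficiency in semiparametric regression of mean residual life

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Ma, Lin and Li measure the benefit of kidney transplantation through an index model for mean residual life. Their main theorem states that kernel estimating equations give root-$n$ consistent, asymptotically normal estimators of the index, one of which is efficient. We derive these conclusions from one uniform expansion. We write the estimating function as a polynomial in the centered empirical measure and bound its fluctuations by counting cycles in a graph. The proof uses no sample splitting, no derivative of the sample equation and no convergence rate for the estimated weight. The printed theorem needs amendment: we show that its risk sets make the estimator inconsistent in general. We correct them and list every other change to the hypotheses.

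**Keywords:** mean residual life, index model, semiparametric efficiency, von Mises expansion.

## 1. Introduction

Donor kidneys are scarce, and one principle for allocating them is to favor the patients whose remaining life would be extended most. Zhao, Ma, Lin and Li (2024), hereafter ZMLL, model the mean residual life before and after transplantation as unknown functions of time and a covariate index. Inference on the index rests on their Theorem 2, on normality and efficiency, and on their Theorem 1, on consistency. All our references to ZMLL concern the arXiv version.

Several earlier papers treat index hazard models by counting process methods. Sun et al. (2019) proved asymptotic normality under assumed rates for nuisance estimators and their derivatives; Zhao, Ma and Lu (2022) constructed the efficient estimator for the model without transplantation; ZMLL carried that argument over to the transplant model. We know of no other proof of the ZMLL theorem. Their proof establishes six uniform rates and proves consistency separately. It then differentiates the sample equation, treats the derivative by a leave-one-out argument, and splits the equation at the true parameter into four terms.

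We instead expand every denominator in a geometric series. One counting lemma then bounds all the nonlinear fluctuations and their increments in the parameter. What remains is to compute a mean and a linear term. Consistency, the rate and the limit law follow together.

The tools have precedents. Expansion in the empirical measure is due to von Mises (1947), and moment bounds by counting repeated indices are classical (Serfling, 1980, Chapter 6). Cattaneo and Jansson (2018) studied the bias that diagonal terms cause at small bandwidths. Liu et al. (2026) combine a Neumann series with a count of independent cycles to analyze higher-order influence functions. The estimating equations and the efficient score are those of Zhao, Ma and Lu and of ZMLL.

The theorem cannot be proved verbatim, because it is false as printed. We prove all of its conclusions after the following amendments. Only the first is shown here to be unavoidable.

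1. **Risk sets.** Equations (9)–(10) of ZMLL classify patients at risk by their eventual transplant status. Supplement S1.3 shows that this destroys consistency. We use current status, as in their identity (6).

2. **Positivity.** We assume that the probability of being at risk stays positive up to the end of follow-up. This excludes their complete follow-up setting, but their Lemma 1 needs it too: it asserts uniform convergence of a finite Nelson–Aalen estimator, which forces a bounded cumulative hazard. We also omit post-transplant deaths in two corner regions of vanishing probability.

3. **Smoothing in the transplant time.** Their proof suppresses this variable. We retain it, with its own bandwidth. Every pair of index and time bandwidths allowed by their Condition C2 remains allowed, with no logarithmic loss.

4. **Regularity.** We add a tail bound on the kernel, take supports to be intervals, and require smoothness jointly in the parameter and the transplant time. We also state two assumptions that they use tacitly: independence of the transplant time, which underlies their (6), and nonsingularity of the derivative matrix.

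Section 2 describes the model, Section 3 the estimators, and Section 4 the scope of the argument. The Supplement contains the conditions, theorems and proofs.

## 2. An index model for mean residual life

ZMLL allow $d$ indices and a kernel of order $\nu$ in their notation, but their conditions force $d=1$ and $\nu=2$. Condition C1 makes the kernel symmetric, integrable and decreasing on $[0,\infty)$. It is therefore nonnegative, so $\nu=2$. Condition C2 then requires $nh^4\to0$, $b\to0$ and $nh^{d+2}b\to\infty$, so $d=1$. Taking a single index thus loses no case of their theorem.

Write the covariates as $\mathbf X=(X_u,X^{\rm T})^{\rm T}$ with $X_u$ scalar, and the coefficient as $\beta=(1,\theta^{\rm T})^{\rm T}$ with $\theta\in\Theta$. Let $\theta_0$ be the true value, and put
$$V=X_u+\theta^{\rm T}X,\qquad V_0=X_u+\theta_0^{\rm T}X,\qquad \gamma=\theta-\theta_0 .$$
Let $T$, $W$ and $C\le\tau$ be the times of death, transplantation and censoring. Set $Z=T\wedge C$, $\Delta=I(T\le C)$, $Y(t)=I(Z\ge t)$ and $N(t)=\Delta I(Z\le t)$.

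The *state* $S(t)$ equals a symbol $\dagger$ if $W\ge t$, and equals $W$ otherwise. We assume that $W$ is independent of $(\mathbf X,C)$. Given $(\mathbf X,W,C)$, the hazard of $T$ is $\lambda_0\{t,V_0,S(t)\}$, where
$$\lambda_0(t,v,\dagger)=\lambda_N(t,v),\qquad \lambda_0(t,v,w)=\lambda_T(t-w,v,w)$$
are unspecified. These two hazards determine the two mean residual life functions of ZMLL. The process
$$M(t)=N(t)-\int_0^tY(u)\lambda_0\{u,V_0,S(u)\}\,du$$
is a martingale, also conditionally on $(\mathbf X,W,C)$.

Transplants during follow-up occur in $[0,\tau_W]$, so the states at time $t$ form the set $\mathcal S_t=\{\dagger\}\cup[0,t\wedge\tau_W)$. We integrate over states using Lebesgue measure plus a unit mass at $\dagger$. For a location $\ell=(t,v,s)$, write $\ell_u=(u,v,s)$ and define:

- $r_\theta(\ell)$, the subdensity of $(V,S(t))$ on $\{Y(t)=1\}$;
- $\lambda_\theta(\ell)$ and $\mu_\theta(\ell)$, the death rate and the mean of $X$ among those at risk at $\ell$;
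- $\xi_\theta(\ell)$, the mean of $X$ among those who die at $\ell$.

A subscript $0$ stands for $\theta_0$. The exit location $L=(Z,V,S(Z))$ has subdensity $r_\theta\lambda_\theta$ on $\{\Delta=1\}$.

Let $S_c(t,\mathbf X)=\Pr(C\ge t\mid\mathbf X)$, and let $\Lambda(t,v,s)$ be the integral of $\lambda_0$ along the path that is in state $s$ at time $t$. Independence of $W$ gives
$$\mu_\theta(t,v,s)=\frac{E\{XS_c(t,\mathbf X)e^{-\Lambda(t,V_0,s)}\mid V=v\}}{E\{S_c(t,\mathbf X)e^{-\Lambda(t,V_0,s)}\mid V=v\}}.\tag{1}$$
At $\theta_0$ the exponentials cancel, and we recover identity (6) of ZMLL.

## 3. The estimating equations

Let $O=(\mathbf X,W,T,C)$ have law $P$, and let $\mathbb P_n$ be the empirical measure of $n$ independent copies. The estimators use only the observed part of $O$.

Put $K_h=K(\cdot/h)/h$. The bandwidths $h,a,b$ smooth in the index, the transplant time and the event time. Define $Q(\dagger,\dagger)=1$, $Q(w',w)=K_a(w'-w)$, and $Q=0$ for mixed pairs. The local risk set has weights
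$$k_\ell(O)=Y(t)K_h(V-v)Q\{S(t),s\}.$$

Let $J_\dagger=[0,\tau]$. Let $J_w=[w\vee a,\tau]$ if $w\le\tau-b$, and $J_w=\emptyset$ otherwise. The kernel estimators are
$$\hat r(\ell)=\mathbb P_nk_\ell,\qquad \hat\mu(\ell)=\frac{\mathbb P_n(k_\ell X)}{\hat r(\ell)},\qquad \hat\lambda(\ell)=\mathbb P_n\int_{J_s}K_b(u-t)\frac{k_{\ell_u}}{\hat r(\ell_u)}\,dN(u).$$

Put $\omega=\Delta I(Z\in J_{S(Z)})$. This differs from $\Delta$ only for post-transplant deaths with $Z<a$ or $W>\tau-b$, an event of probability $O(a^2+b^2)$. The estimating function is
$$U_n(\theta)=\mathbb P_n\big[\omega\,\hat g(L)\{X-\hat\mu(L)\}\big].\tag{2}$$

There are two choices of weight.

- The *general equation*, (8) in ZMLL, takes a fixed function $\hat g=g$. We then put $g_\theta=g$.
- The *efficient equation*, (11) in ZMLL, takes $\hat g=\partial_v\hat\lambda/\hat\lambda$. We then put $g_\theta=\partial_v\lambda_\theta/\lambda_\theta$.

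ZMLL write the second weight as $\hat m_{12}/(\hat m_1+1)-\hat m_2/\hat m$, in terms of the estimated mean residual life. The two expressions agree, because their definitions give $\hat m_1+1=\hat\lambda\hat m$ and $\hat m_{12}=\hat m\,\partial_v\hat\lambda+\hat\lambda\hat m_2$.

In either case, define
$$U(\theta)=E\big[\Delta g_\theta(L)\{X-\mu_\theta(L)\}\big],\qquad \psi=\int_0^\tau g_0(X-\mu_0)\,dM,$$
where the integrand is evaluated at $(t,V_0,S(t))$. We prove that
$$\sup_{\theta\in\Theta}\frac{|U_n(\theta)-U(\theta)-\mathbb P_n\psi|}{n^{-1/2}+|\theta-\theta_0|}\to0\quad\text{in probability.}\tag{3}$$
Both theorems follow from (3) in a few lines.

## 4. Discussion

The proof explains the bandwidth condition. A smoothing window holds about $nhab$ observations. Each additional factor of the centered empirical measure gains $(nhab)^{-1/2}$, while the derivative in the efficient weight costs $h^{-1}$ once. The nonlinear fluctuations are therefore negligible when $nh^3ab\to\infty$. This may happen arbitrarily slowly, because the estimated weight never has to converge uniformly.

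Under complete follow-up, the results can be applied after censoring the data at a fixed earlier time, provided the conditions hold for the censored data. Efficiency then refers to those data. We do not treat signed kernels with several indices, which lie outside C1, or ZMLL's separate Theorem 3 on the estimated mean residual life curves.

---

# Supplement

Section S1 contains the population calculations and the counterexample. Section S2 states the conditions and theorems, and Section S3 proves the theorems. Conditions A3–A5 of Section S2 are in force in S1.1 and S1.2.

## S1. Population calculations

### S1.1. The derivative and the variance

Put $g^*=\partial_v\lambda_0/\lambda_0$. With all functions evaluated at $(Z,V_0,S(Z))$, define
$$A=-E\{\Delta g_0g^*(X-\mu_0)^{\otimes2}\},\qquad B=E\{\Delta g_0^2(X-\mu_0)^{\otimes2}\}.$$
The martingale property gives $E\psi=0$ and $\operatorname{var}\psi=B$.

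Among those at risk at time $t$, the variable $X-\mu_\theta$ is orthogonal to every function of $(V,S(t))$. Hence, evaluating $g_\theta$ and $\mu_\theta$ at $(t,V,S(t))$,
$$U(\theta)=E\int_0^\tau Y(t)\big[\lambda_0\{t,V_0,S(t)\}-\lambda_0\{t,V,S(t)\}\big]g_\theta\,(X-\mu_\theta)\,dt .$$
Since $V-V_0=\gamma^{\rm T}X$, the function $U$ is continuous and
$$U(\theta)=A\gamma+O(|\gamma|^2).\tag{4}$$
Thus $A$ and $B$ are the derivative and variance matrices in Theorem 2 of ZMLL.

### S1.2. The efficient score

Let $S_{\rm eff}=\int g^*(X-\mu_0)\,dM$ and $\mathcal I=ES_{\rm eff}^{\otimes2}$. For the efficient equation, $\psi=S_{\rm eff}$ and $-A=B=\mathcal I$.

A regular submodel in which $\theta$ has velocity $\dot\theta$ has a score of the form
$$\int\big[g^*X^{\rm T}\dot\theta+c_1\{t,V_0,S(t)\}\big]dM+E\{c_2(\mathbf X,W,C)\mid\text{observed data}\}.$$
The $c_1$ term is orthogonal to $S_{\rm eff}$ by the definition of $\mu_0$. The $c_2$ term is orthogonal to it because $E(S_{\rm eff}\mid\mathbf X,W,C)=0$. The covariance of $S_{\rm eff}$ with the score is therefore $\mathcal I\dot\theta$.

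Moreover, $S_{\rm eff}$ is itself the score of the submodel with hazard $\lambda_0\exp(-\gamma^{\rm T}g^*\mu_0)$, evaluated at $(t,V,S(t))$. So $\mathcal I^{-1}S_{\rm eff}$ is a gradient that lies in the tangent space. It is thus the efficient influence function.

### S1.3. Why the risk sets must be changed

Let $X_u$ be uniform on $[-1,1]$, let $D$ be an independent Bernoulli$(1/2)$ variable, and put $X=(1-X_u^2)D$. Take $\theta_0=0$ and let $\Theta$ be a small closed interval around it. The map $x\mapsto x+\theta(1-x^2)$ is a diffeomorphism of $[-1,1]$, so $V$ has a smooth positive density there.

Given the covariates, let $T$ have density $1+X_u(t-1/2)$ on $[0,1]$. Let $W$ and $C'$ be standard exponential variables, independent of each other and of everything else. Put $C=\tau$ if $D=0$ and $C=\tau\wedge C'$ if $D=1$, where $1/2\le\tau\le1$. Take $g=(1/2-t)_+I(s=\dagger)$.

Here $g^*<0$ for $t<1$, so $A\ne0$. Conditions A3–A5 hold if $\tau<1$, and follow-up is complete if $\tau=1$. The argument below covers both cases.

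For an untransplanted death at time $t$, the printed estimator uses the risk set $\{j:Z_j\ge t,\ W_j>Z_j\}$. It therefore estimates
$$\mu^\circ_\theta(t,v)=E(X\mid Z\ge t,\ W>Z,\ V=v).$$
For $t\le1/2$ the population denominators are bounded below. The Bernstein and grid argument in Step 1 of S3.2 then shows that the printed estimating function converges uniformly to the continuous function $E\{\Delta g(X-\mu_\theta^\circ)\}$.

Now
$$\Pr(W>Z\mid Z\ge t,W\ge t,V_0,D)=E\{e^{-(Z-t)}\mid Z\ge t,V_0,D\}$$
is strictly larger for $D=1$ than for $D=0$. Thus $\mu^\circ_0>\mu_0$ for $t<1/2$ and $|v|<1$. The limit at $\theta_0$ equals $E\{\Delta g(\mu_0-\mu^\circ_0)\}<0$. With probability tending to one, the printed equation has no root in a fixed neighborhood of $\theta_0$.

## S2. Asymptotic normality and efficiency

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, $\theta$ or the location. Throughout, $n$ is large.

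**A1** (*kernel*). $K$ is a symmetric probability density, nonincreasing on $[0,\infty)$, with a Lipschitz derivative. Almost everywhere, $|K|+|K'|+|K''|\lesssim\phi$, where $\phi(x)=(1+|x|)^{-4}$.

**A2** (*bandwidths*). $b\to0$, $nh^4\to0$, $nh^3b\to\infty$ and $h\le a\to0$. For the efficient equation, also $nh^3ab\to\infty$.

**A3** (*densities*). $\mathbf X$ is bounded. The density of $V$ is bounded uniformly in $\theta$, and its support is an interval $\mathcal V_\theta$. On $[0,\tau]$, $W$ has a bounded density with support $[0,\tau_W]$. We allow $\tau_W=0$, meaning that no transplants occur.

**A4** (*smoothness and positivity*). The functions $r_\theta,\lambda_\theta,\mu_\theta$ extend to all real $v$ so that they and their first $v$-derivatives are bounded and Lipschitz in $(\theta,t,v,w)$, separately before and after transplantation. Both $r_\theta$ and $\lambda_\theta$ are bounded away from zero. A fixed weight $g$ is bounded, continuous and uniformly Lipschitz in $v$.

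**A5** (*identification*). $\Theta$ is compact with $\theta_0$ in its interior, $U$ has no other zero in $\Theta$, and $A$ is nonsingular.

Condition A1 admits the Gaussian and biweight kernels. The first three requirements of A2 are exactly C2 of ZMLL. Given these, $a=h$ is allowed for the general equation, and any sufficiently slowly vanishing $a$ is allowed for the efficient one. Conditions A3–A5 correspond to C3–C7, with the amendments listed in Section 1.

In both theorems, $\hat\theta$ is any estimator in $\Theta$ with $U_n(\hat\theta)=o_p(n^{-1/2})$.

**Theorem 1.** *Under A1–A5, for either weight, $U_n$ has a zero with probability tending to one, and $\hat\theta-\theta_0=O_p(n^{-1/2})$.*

**Theorem 2.** *Under A1–A5, for either weight,*
$$\sqrt n(\hat\theta-\theta_0)=-A^{-1}\sqrt n\,\mathbb P_n\psi+o_p(1)\ \rightsquigarrow\ \mathcal N\{0,A^{-1}B(A^{-1})^{\rm T}\}.$$
*For the efficient equation the covariance is $\mathcal I^{-1}$, and $\hat\theta$ is regular and semiparametrically efficient.*

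## S3. Proofs of Theorems 1 and 2

Put $\mathbb D=\mathbb P_n-P$ and $n_*=nhab$. Let $\eta=1$ for the general equation and $\eta=h$ for the efficient one. Condition A2 gives
$$n_*\eta h\to\infty,\qquad h^2=o(n^{-1/2}),\qquad n^{-1/3}\le h\le n^{-1/4},\qquad n^{1/4}\le n_*\le n.\tag{5}$$

### S3.1. Two lemmas

Primes mark the components of a second observation $o'$. With $\phi_h=\phi(\cdot/h)/h$, define the symmetric envelope
$$\kappa_\theta(o,o')=\phi_h(V-V')\,\{1+\phi_a(W-W')I(W\vee W'\le\tau)\}\,\{1+\phi_b(T-T')I(T\vee T'\le\tau)\}.$$
Integrating over $T'$, then $W'$, then $V'$, we obtain
$$\sup_oP\kappa_\theta(o,\cdot)\lesssim1,\qquad \kappa_\theta\lesssim n/n_*.\tag{6}$$
Also $\kappa_{\theta'}\lesssim\kappa_\theta$ whenever $|\theta'-\theta|\le h$.

A *form of degree* $m\ge0$ is a random function
$$F(o)=\int f_\theta(o;o_1,\dots,o_m)\,\mathbb D(do_1)\cdots\mathbb D(do_m)$$
whose deterministic kernel satisfies, for $|\theta'-\theta|\le h$,
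$$|f_\theta|\lesssim\prod_{i=1}^m\kappa_\theta(o,o_i),\qquad |f_{\theta'}-f_\theta|\lesssim\frac{|\theta'-\theta|}h\prod_{i=1}^m\kappa_\theta(o,o_i).\tag{7}$$
Products of forms are forms, and their degrees add. By (6), integrating one of the $o_i$ against $P$ preserves (7). Vector kernels are treated coordinatewise.

**Lemma 1.** *Suppose the kernel of $F$ satisfies the first bound in (7). Let $\Xi$ be $PF$ or $\mathbb DF$, and let $j\ge1$ be the total number of factors $\mathbb D$ in $\Xi$. For each fixed even $q$,*
$$|E\Xi|\lesssim n_*^{-\lceil j/2\rceil},\qquad \|\Xi-E\Xi\|_q\lesssim n^{-1/2}n_*^{-(j-1)/2}.$$

*Proof.* Write $\Xi=n^{-j}\sum_{\mathbf i}f_{\mathbf i}$, where $f_{\mathbf i}$ is obtained by replacing the factors $\mathbb D$ with $\delta_{O_{i_1}}-P,\dots,\delta_{O_{i_j}}-P$. Then
$$E(\Xi-E\Xi)^q=n^{-jq}\sum_{\mathbf i_1,\dots,\mathbf i_q}E\prod_{l=1}^q(f_{\mathbf i_l}-Ef_{\mathbf i_l}).$$
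A term vanishes if some index value occurs only once, or if some tuple shares no value with the others. A surviving term therefore has $z\le jq/2$ distinct values. Joining tuples that share a value gives $c\le q/2$ clusters.

Expand such a term, representing each integration against $P$, and each inner expectation, by fresh independent observations. By (7), each resulting piece is bounded by a constant times $E\prod_{\rm edges}\kappa_\theta$. The product runs over a multigraph obtained from $q$ disjoint stars by identifying some vertices that carry equal indices. Distinct vertices carry independent observations.

Each identification either joins two components or creates one independent cycle. The number of independent cycles is thus largest when all $jq-z$ identifications are made, and then equals $jq-z-(q-c)$. Bound each edge outside a spanning forest by a multiple of $n/n_*$, and integrate out the forest leaf by leaf using (6). The term is then
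$$\lesssim(n/n_*)^{jq-z-(q-c)}.$$

There are boundedly many patterns of equal indices, and each occurs at most $n^z$ times. Each pattern contributes at most a constant times
$$n_*^{z-jq}(n_*/n)^{q-c}\le n_*^{-jq/2}(n_*/n)^{q/2}.$$
This proves the second claim. For the first, run the same count without centering. Then $q=c=1$ and $z\le\lfloor j/2\rfloor$. ∎

The second lemma concerns only deterministic quantities. A bar denotes an estimator of Section 3 with $\mathbb P_n$ replaced by $P$. Define $\bar\alpha$ by $P\{k_\ell\,dN(t)\}=\bar r(\ell)\bar\alpha(\ell)\,dt$, so that
$$\bar\lambda(\ell)=\int_{J_s}K_b(u-t)\bar\alpha(\ell_u)\,du.$$

To track the effect of the boundary, put
$$\chi(v)=h+\{1+\operatorname{dist}(v,\partial\mathcal V_\theta)/h\}^{-2}.$$
Since $\chi(v)\le\chi(v')(1+|v-v'|/h)^2$, Condition A3 gives
$$\chi\le2,\qquad P\chi(V)\lesssim h,\qquad P\{\kappa_\theta(O,o')\chi(V)\}\lesssim\chi(V').\tag{8}$$

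**Lemma 2.** *The following hold uniformly in $\theta$, $v\in\mathcal V_\theta$, $s\in\mathcal S_\tau$ and $t\in J_s$.*

*(a) $|\xi_\theta-\mu_\theta|\lesssim|\gamma|$. For transplant times $w,w'\le t$, $|\mu_\theta(t,v,w)-\mu_\theta(t,v,w')|\lesssim|\gamma||w-w'|$.*

*(b) The functions $\bar r,\bar\alpha,\bar\lambda$ are bounded above and away from zero, and their $v$-derivatives are $O(\chi/h)$.*

*(c) $|\bar\mu-\mu_\theta|\lesssim h\chi+a|\gamma|$.*

*(d) There is a function $\tilde g$, bounded and Lipschitz in $(\theta,v)$ uniformly in $n$, such that $|\bar g-\tilde g|\lesssim\chi$ and $|\tilde g-g_\theta|\lesssim a+b$.*

*Proof.* The quantity $\lambda_\theta(\xi_\theta-\mu_\theta)$ is the mean of $(X-\mu_\theta)\{\lambda_0(t,V_0,s)-\lambda_0(t,v,s)\}$ among those at risk at $\ell$. It is therefore $O(|\gamma|)$.

Next multiply the numerator and denominator of (1) by $e^{\Lambda(t,v,w)}$. The exponent becomes $\int_{V_0}^v\partial_x\Lambda(t,x,w)\,dx$. By A4 this is bounded, and Lipschitz in $w$ with constant $O(|\gamma|)$. This proves (a).

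For the rest, first smooth in the state alone. With integrands evaluated at $(t,v,s')$ and integrals taken over $\mathcal S_t$, put
$$\tilde r=\int Q(s',s)r_\theta\,ds',\qquad \tilde\mu=\frac1{\tilde r}\int Q(s',s)r_\theta\mu_\theta\,ds',\qquad \tilde\alpha=\frac1{\tilde r}\int Q(s',s)r_\theta\lambda_\theta\,ds'.$$
By the choice of $J_s$, both $\int_{\mathcal S_t}Q(s',s)\,ds'$ and $\int_{J_s}K_b(u-t)\,du$ lie between $\int_0^{1/2}K>0$ and $1$. The three smoothed functions therefore inherit the bounds of A4 and its smoothness in $(\theta,v)$. Moreover, using (a) for the first relation,
$$\tilde\mu=\mu_\theta+O(a|\gamma|),\qquad \tilde\alpha=\lambda_\theta+O(a),\qquad \partial_v\tilde\alpha=\partial_v\lambda_\theta+O(a).$$

Now smooth in $v$. For $F=\mu$ or $\alpha$, suppressing $(t,s)$,
$$\bar r(v)=\int K(x)\tilde r(v+hx)\,dx,\qquad \bar r(v)\bar F(v)=\int K(x)(\tilde r\tilde F)(v+hx)\,dx,$$
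where the range is $\{x:v+hx\in\mathcal V_\theta\}$. On this range $\int K$ is bounded below. By A1, the integrals of $K,\ xK,\ K',\ xK'$ over it are $1,\ 0,\ 0,\ -1$, up to $O(\chi)$. Thus $\bar r$ is bounded below, $\bar r=\tilde r+O(\chi)$ and $h\partial_v\bar r=O(\chi)$.

Put
$$E_x=\tilde r(v+hx)\{\tilde F(v+hx)-\tilde F(v)\}=hx\,\tilde r(v)\,\partial_v\tilde F(v)+O(h^2x^2).$$
Then
$$\bar r(\bar F-\tilde F)=\int K(x)E_x\,dx=O(h\chi),$$
$$\bar r\,\partial_v\bar F=-\frac1h\int K'(x)E_x\,dx-(\bar F-\tilde F)\,\partial_v\bar r=\bar r\,\partial_v\tilde F+O(\chi).$$
These relations give (b) and (c). They also give (d), with $\tilde g=g$ for the general equation and $\tilde g=\partial_v\log\int_{J_s}K_b(u-t)\tilde\alpha(\ell_u)\,du$ for the efficient one. ∎

### S3.2. Proof of the expansion (3)

**Step 1. Reduction to a polynomial.** Let $\check\lambda$ be $\hat\lambda$ with $\bar r$ in place of $\hat r$. It is an ordinary sample mean, with expectation $\bar\lambda$.

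Equation (2) evaluates $\hat\lambda$ only at the points $L_i$ with $\omega_i=1$. It evaluates $\hat r$ only at the points $(Z_j,V_i,S_i(Z_i))$ with $\omega_i=1$ and $Z_j\in J_{S_i(Z_i)}$.

Fix $\theta,i,j$ and condition on $O_i,O_j$. These two observations contribute $O(1/n_*)$ to $\hat r$ and $\check\lambda$. The other summands are independent, and by (6) their sizes and variances are $O(n/n_*)$. By Bernstein's inequality, a deviation from $\bar r$ or $\bar\lambda$ exceeding $n_*^{-1/4}$ has probability at most $2\exp(-c\sqrt{n_*})$ for some $c>0$.

The deviations are Lipschitz in $\theta$ with constant $O(n)$. Take a union bound over $i,j$ and a grid of mesh $n^{-2}$. With probability tending to one, at all these points and for all $\theta$,
$$\hat r/\bar r=1+O(n^{-1/16}),\qquad \check\lambda/\bar\lambda=1+O(n^{-1/16}).$$
Since $K\ge0$, it follows that $\hat\lambda/\bar\lambda=1+O(n^{-1/16})$ as well.

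On this event, expand each $1/\hat r$ in a geometric series about $1/\bar r$, and then $1/\hat\lambda$ about $1/\bar\lambda$. All other factors are bounded by fixed powers of $n$, so a fixed number of terms makes the errors $O(n^{-2})$. Substituting $\mathbb P_n=P+\mathbb D$ gives finite sums
$$\hat\mu=\bar\mu+\sum_{m\ge1}H_m+O(n^{-2}),\qquad \eta\hat g=\eta\bar g+\sum_{m\ge1}G_m+O(n^{-2}).$$
For the general equation every $G_m$ is zero.

Evaluated at $\ell=L(o)$ and multiplied by $\omega$, both $H_m$ and $G_m$ are forms of degree $m$. Indeed, the factors $k_{\ell_u}(o')$ and $h\partial_vk_{\ell_u}(o')$ satisfy (7) uniformly in $u$. So do their integrals against $K_b(u-t)\,dN'(u)$. The kernels are built from these by multiplication, integration against $P$, and division by $\bar r$ or $\bar\lambda$, which are bounded below. For the same reason, $\omega\bar\mu(L)$ and $\omega\eta\bar g(L)$ are forms of degree zero.

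We need only three terms explicitly. Two of them are
$$H_1=\mathbb D[k_\ell\{X-\bar\mu(\ell)\}]/\bar r(\ell),\qquad H_2=-H_1\,\mathbb Dk_\ell/\bar r(\ell).$$
The third is $G_1=\mathbb Df_1(\ell;\cdot)$. For the efficient equation, linearizing $\log\hat\lambda$ and applying $h\partial_v$ gives
$$f_1(\ell;o')=h\partial_v\{K_h(V'-v)c_\ell(o')\},$$
$$c_\ell(o')=\frac1{\bar\lambda(\ell)}\int_{J_s}\frac{K_b(u-t)Y'(u)Q\{S'(u),s\}}{\bar r(\ell_u)}\{dN'(u)-\bar\alpha(\ell_u)\,du\}.\tag{9}$$

Put $e=X-\bar\mu(L)$. We have shown that $\sup_\theta|U_n-U_n^\circ|=o_p(n^{-1/2})$, where
$$U_n^\circ=\eta^{-1}(P+\mathbb D)\Big[\omega\Big(\eta\bar g+\sum_m G_m\Big)\Big(e-\sum_m H_m\Big)\Big].$$
Multiply out, and call the number of factors $\mathbb D$ in a term its *order*. Lemma 1 applies to $\eta$ times each term of positive order. By Lemma 2(a) and (c),
$$E(e\mid L,\omega=1)=(\xi_\theta-\bar\mu)(L)=O\{h\chi(V)+|\gamma|\}.\tag{10}$$

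**Step 2. The mean.** We show that
$$|EU_n^\circ(\theta)-U(\theta)|\lesssim h^2+(h+a+b)|\gamma|.\tag{11}$$

The term of order zero differs from $U$ by
$$P\{(\omega\bar g-\Delta g_\theta)(\xi_\theta-\mu_\theta)\}+P\{\omega\bar g(\mu_\theta-\bar\mu)\}.$$
This satisfies the bound in (11), by Lemma 2 and (8). Terms of order one have mean zero. Terms of order three or more have mean $O(\eta^{-1}n_*^{-2})=O(h^2)$, by Lemma 1 and (5).

Up to sign and the factor $\eta^{-1}$, there are five terms of order two:
$$P(\omega G_2e),\quad \mathbb D(\omega G_1e),\quad \mathbb D(\omega\eta\bar gH_1),\quad P(\omega\eta\bar gH_2),\quad P(\omega G_1H_1).$$
By (5), it suffices to show that each has mean $O\{(h+|\gamma|)/n_*\}$. For any kernel $f$,
$$E\iint f\,d\mathbb D\,d\mathbb D=\frac1n\int f(o,o)\,P(do)-\frac1n\iint f\,dP\,dP.$$
For our kernels the last part is $O(1/n)=O(h/n_*)$. Only the diagonal part needs attention.

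*The first three terms.* Each diagonal part has the form $P\{\omega\,c(L)\,e\}$ with $|c|\lesssim1/n_*$. This uses (6), and the fact that $k_L(O)$ and $f_1(L;O)$ are functions of $L$ when $\omega=1$. The bound follows from (10).

*The fourth term.* Conditioning on $(Y(t),V,S(t))$ and applying Lemma 2,
$$\big|P[k_\ell^2\{X-\bar\mu(\ell)\}]\big|\lesssim P\{k_\ell^2(|V-v|+h+|\gamma|)\}\lesssim\frac{h+|\gamma|}{ha}.$$
Dividing by $n$ gives the bound.

*The fifth term.* By (8), it suffices to show that
$$\big|P[f_1(\ell;O)k_\ell(O)\{X-\bar\mu(\ell)\}]\big|\lesssim\frac{\chi(v)+|\gamma|}{ha}.\tag{12}$$
The part of $f_1$ in which the derivative falls on $c_\ell$ contributes $O\{\chi/(ha)\}$, by Lemma 2(b) and $k_\ell\lesssim1/(ha)$. The other part contributes
$$-\frac1h\int_{v+hx\in\mathcal V_\theta}K(x)K'(x)\,\Phi(v+hx)\,dx,$$
where, by (9),
$$\Phi(v')=\int_{J_s}\frac{K_b(u-t)}{\bar\lambda(\ell)\bar r(\ell_u)}\int_{\mathcal S_{u\wedge t}}Q(s',s)^2\,r_\theta\Big[I(u\ge t)\lambda_\theta\{\xi_\theta-\bar\mu(\ell)\}-\bar\alpha(\ell_u)\{\mu_\theta-\bar\mu(\ell)\}\Big]ds'\,du.$$
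Here $r_\theta,\lambda_\theta,\xi_\theta,\mu_\theta$ are evaluated at $(u\vee t,v',s')$, because a contributing patient must be at risk, and in the same state, at both times $u$ and $t$.

We have $\int Q^2\,ds'\lesssim1/a$. Replacing $\xi_\theta$ by $\mu_\theta$ therefore changes $\Phi$ by $O(|\gamma|/a)$. After this replacement, $\Phi$ and its Lipschitz constant are both $O(1/a)$. Since $KK'$ is odd, its integral over the stated range is $O(\chi)$. This proves (12), and hence (11).

**Step 3. The fluctuations.** Let $R(\theta)$ be the centered sum of the terms of order at least two. Lemma 1 and (5) give
$$\|R(\theta)\|_q\lesssim n^{-1/2}(n_*\eta^2)^{-1/2}=o(n^{-1/2}).\tag{13}$$
For $0<|\gamma|\le h$, apply the same lemma to the kernels $(f_\theta-f_{\theta_0})h/|\gamma|$. For $|\gamma|>h$, use (13) twice. In both cases,
$$\|R(\theta)-R(\theta_0)\|_q\lesssim n^{-1/2}|\gamma|/h\le n^{-1/6}|\gamma|.\tag{14}$$

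The terms of order one sum to $\mathbb D\psi_{n,\theta}$, where
$$\psi_{n,\theta}(o')=\omega'\bar g(L')e'-P\Big[\omega\bar g(L)\frac{k_L(o')\{X'-\bar\mu(L)\}}{\bar r(L)}\Big]+\eta^{-1}P\{\omega f_1(L;o')e\}.$$
Here $P$ integrates over the unprimed observation, and $f_1=0$ for the general equation.

Define $\tilde\psi_{n,\theta}$ by dropping the last term and replacing $\bar g$ with $\tilde g$. By (8), (10) and Lemma 2(d), this changes the function by $O\{\chi(V')+|\gamma|/h\}$. By (6), (7) and Lemma 2(d), $\tilde\psi_{n,\theta}$ is bounded, and Lipschitz in $\theta$ with constant $O(1/h)$. Hence
$$|\psi_{n,\theta}-\tilde\psi_{n,\theta_0}|\lesssim\chi(V')+|\gamma|/h.$$
Bernstein's inequality implies $\|\mathbb Df\|_q\lesssim n^{-1/2}\|f\|_2+n^{-1}\|f\|_\infty$. Since $\|\chi(V)\|_2\lesssim h^{1/2}\le n^{-1/8}$, we obtain
$$\|\mathbb D(\psi_{n,\theta}-\tilde\psi_{n,\theta_0})\|_q\lesssim n^{-1/8}(n^{-1/2}+|\gamma|).\tag{15}$$

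We next identify the limit at $\theta_0$. The first term of $\tilde\psi_{n,\theta_0}(O')$ tends almost surely to $\int g_0(X'-\mu_0)\,dN'$. The subtracted term equals
$$\int_0^\tau Y'(t)\int_{\mathcal S_t}\int_{\mathcal V_0}K_h(V_0'-v)\,Q\{S'(t),s\}\,I(t\in J_s)\,\frac{r_0\lambda_0\tilde g\,(X'-\bar\mu)}{\bar r}(t,v,s)\,dv\,ds\,dt.$$
The fraction is bounded. Near each interior point $(v,s)$ it converges uniformly to $\lambda_0g_0(X'-\mu_0)$, and $K_hQ$ is an approximate identity. The integral therefore tends almost surely to $\int Y'\lambda_0g_0(X'-\mu_0)\,dt$.

By bounded convergence, $\tilde\psi_{n,\theta_0}\to\psi$ in $L^2(P)$. Together with (13), this gives
$$\mathbb D\tilde\psi_{n,\theta_0}+R(\theta_0)=\mathbb P_n\psi+o_p(n^{-1/2}).\tag{16}$$

Finally, put
$$\Gamma(\theta)=U_n^\circ(\theta)-EU_n^\circ(\theta)-\mathbb D\tilde\psi_{n,\theta_0}-R(\theta_0).$$
By (14), (15) and Markov's inequality, for every $\varepsilon>0$ and every even $q$,
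$$\Pr\{|\Gamma(\theta)|>\varepsilon(n^{-1/2}+|\gamma|)\}\lesssim n^{-q/8}.$$
By (6) and (7), $\Gamma$ has a deterministic Lipschitz constant bounded by a power of $n$. It is thus determined to within $1/n$ by its values on a grid of polynomial size. Taking $q$ large and summing over this grid gives
$$\sup_\theta\frac{|\Gamma(\theta)|}{n^{-1/2}+|\gamma|}=o_p(1).$$
Combining this with Step 1, (11) and (16) proves (3). ∎

### S3.3. Proof of Theorem 1

By (4), A5 and the continuity of $U$, there is $c>0$ such that $|U(\theta)|\ge c|\gamma|$ on $\Theta$. Evaluating (3) at $\hat\theta$ gives
$$c|\hat\theta-\theta_0|\le O_p(n^{-1/2})+o_p(1)\,|\hat\theta-\theta_0|,$$
which is the claimed rate.

For existence, fix a sufficiently small closed ball about $\theta_0$. By Step 1, (3) and (4), with probability tending to one the map $\theta\mapsto\theta-A^{-1}U_n(\theta)$ is continuous and sends this ball into itself. Brouwer's theorem gives a fixed point, which is a zero of $U_n$. ∎

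### S3.4. Proof of Theorem 2

By Theorem 1, (3) and (4),
$$A(\hat\theta-\theta_0)+\mathbb P_n\psi=o_p(n^{-1/2}).$$
The central limit theorem gives the stated limit law.

For the efficient equation, $-A^{-1}\psi=\mathcal I^{-1}S_{\rm eff}$, which is the efficient influence function by S1.2. An estimator that is asymptotically linear with the efficient influence function is regular and attains the bound of the convolution theorem (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). ∎
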